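# Dimension-Free Robust Approximation of Second-Order Dominance Constraints Induced by Mixed-Integer Covering Recourse with Independent Demands

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study second-order dominance constraints on the costs of two-stage programs with mixed-integer covering recourse and independent nonnegative demands. We prove that, at every level $p$, the conditional value-at-risk of the cost agrees up to universal factors with an expected worst-case cost. The worst case is taken over a budgeted uncertainty set of radius $\ln(1/p)$, placed at a random scenario on a logarithmic quantile scale. The factors are independent of $p$, the dimension, the marginal distributions and the recourse data.

For nonnegative data and finitely supported marginals we derive a deterministic polynomial-time algorithm, although there may be exponentially many scenarios. If the first stage is restricted only by nonnegativity and integrality, the algorithm meets the benchmark and the optimal value up to logarithmic factors. A logarithmic factor on the benchmark is unavoidable unless P = NP. We also show that ordinary scenario approximations can need exponentially many scenarios to achieve any constant factor.

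**Key Words.** Stochastic integer programming, stochastic dominance, robust optimization, approximation algorithms.

**AMS subject classifications.** 90C15, 90C11, 60E15, 68W25.

## 1 Introduction

Dominance constraints, brought into stochastic programming in [5], restrict the whole distribution of a random cost. With small outcomes preferred, a nonnegative random variable $V$ dominates another one, $V'$, to second order ($V\succeq_2V'$) if $\mathbb Eh(V)\le\mathbb Eh(V')$ for every nondecreasing convex $h$. An equivalent condition, see [21], is that $\mathrm{CVaR}_p(V)\le\mathrm{CVaR}_p(V')$ for all $p\in(0,1]$. Here

$$\mathrm{CVaR}_p(V):=\int_0^\infty\min\{1,\mathbb P[V>r]/p\}\,dr\tag{1}$$

is the mean of the worst $p$-fraction of outcomes.

Gollmer, Gotzes and Schultz [9] imposed this relation on the costs of a two-stage mixed-integer program. A decision $x\in X\subseteq\mathbb R^m_+$ is taken before a random demand $z\in\mathbb R^s_+$ is observed. With surplus variables left implicit, the total cost is

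$$f(x,z):=c^\top x+\min\{q^\top y:\ Tx+Wy\ge z,\ y\in\mathbb Z_+^{\bar m}\times\mathbb R_+^{m'}\}.\tag{2}$$

For a random benchmark $a\ge0$ the problem reads

$$\min\{g^\top x:\ x\in C(a)\},\qquad C(a):=\{x\in X:\ f(x,z)\succeq_2a\}.\tag{3}$$

We speak of *covering recourse* if $c$, $q$ and $W$ are nonnegative and $W$ has no zero row.

The deterministic equivalents and algorithms in [9, 11, 17] work with a list of scenarios. Already $s$ independent two-valued demands produce a list of length $2^s$. Sampling [14] does not remove the difficulty, since (3) restricts $\mathrm{CVaR}_p$ for all $p$, and a sample of size $N$ usually misses an event of probability far below $1/N$.

Approximation algorithms for two-stage covering problems are known for the expectation [22] and for budgeted worst cases [7, 8, 10]. For risk levels $p$ between these extremes, the methods of [23, 24] take time polynomial in $1/p$. Sample sizes polynomial in $\ln(1/p)$ were obtained in [20] for chance constraints that are convex in the data, a property that integer recourse lacks.

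The present paper treats all levels $p$ at once, for covering recourse and independent demands. Draw one scenario. Let an adversary raise the demands, moving the $i$-th one to the quantile whose tail probability is smaller by a factor $e^{-\delta_i}$, subject to $\sum_i\delta_i\le t$. Let $R_t(x)$ be the expectation of the highest cost the adversary can cause. Our main result, Theorem 2.4, is

$$\tfrac1{15}\,R_t(x)\ \le\ \mathrm{CVaR}_{e^{-t}}\big(f(x,z)\big)\ \le\ 35\,R_t(x)\qquad\forall t\ge0.\tag{4}$$

It needs neither convexity nor regularity of the marginals. Up to a universal scaling of the benchmark, the dominance constraint is therefore a family of budgeted robust constraints in expectation.

Budgeted uncertainty goes back to [4], and uncertainty sets around sampled scenarios are studied in [3]. For costs that are linear in the data, risk measures correspond exactly to uncertainty sets [2]. In probability theory, two-sided tail and moment estimates are known for sums of independent variables [12], and for norms when the marginals have regularly growing moments [16]. We are not aware of an earlier estimate like (4). Its proof builds on arguments of Talagrand [25] and Hoffmann-Jørgensen [13].

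For nonnegative data and finitely supported marginals, (4) leads to a linear program of polynomial size. Let $d$ bound the number of nonzeros in a row of $W$. If $X$ imposes only nonnegativity and integrality, we solve (3) up to a factor $O(\log 2sd)$ on the benchmark and $O(\log 2s)$ on the objective. Without integer variables, $X$ may be any polyhedron in $\mathbb R^m_+$, the first factor is $O(\log d/\log\log d)$, and the second is $1$. These results concern orders of magnitude, and the constants have not been optimized.

Section 2 proves (4) and a sampled version of it. Section 3 develops the algorithm. Section 4 shows that neither scenarios alone nor fixed uncertainty sets can replace their combination, and that a logarithmic loss is necessary.

## 2 Structural Properties

We write $\vee$ for the componentwise maximum and $\mathbf 1$ for the vector of ones. Assume

**(A1)** (independent demands) The components of $z$ are independent and nonnegative.

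**(A2)** (subadditive costs) For each $x\in X$, the function $f(x,\cdot):\mathbb R^s_+\to\mathbb R_+$ is nondecreasing and satisfies $f(x,z\vee z')\le f(x,z)+f(x,z')$.

Covering recourse satisfies (A2). Indeed, if $y$ and $y'$ are feasible for $z$ and $z'$, then $y\vee y'$ is feasible for $z\vee z'$.

Let $\xi\in\mathbb R^s_+$ have independent standard exponential components, and put

$$\zeta_i(v):=\inf\{w\ge0:\ \mathbb P[z_i>w]\le e^{-v}\},\qquad \zeta(u):=(\zeta_i(u_i))_{i=1}^s .$$

Each $\zeta_i$ is nondecreasing, and under (A1) the vector $\zeta(\xi)$ is distributed as $z$. Define

$$F_t(x,u):=\sup\{f(x,\zeta(u+\delta)):\ \delta\in\mathbb R_+^s,\ \|\delta\|_1\le t\},\qquad R_t(x):=\mathbb E F_t(x,\xi).$$

A set $A\subseteq\mathbb R^s_+$ is a *lower set* if $0\le u\le u'\in A$ implies $u\in A$. Inside the open orthant, its boundary meets each line parallel to $\mathbf 1$ at most once. Hence lower sets, monotone functions and all their sections are Lebesgue measurable.

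We begin with a one-dimensional inequality.

**Lemma 2.1** *Let $\chi:\mathbb R_+\to[0,1]$ be nonincreasing with $\chi(0)=1$, and let*
$$\psi(v):=\inf_{0\le w\le v}\Big\{\frac{v-w}2-\ln\chi(w)\Big\}.$$
*Then $\mathbb Ee^{\psi(\xi_1)}\cdot(\mathbb E\chi(\xi_1))^3\le1$.*

**Proof:** The function $\psi$ is nondecreasing and Lipschitz with constant $1/2$. Moreover, $\psi(0)=0$ and $\chi\le e^{-\psi}$. In particular, both numbers $I_\pm:=\mathbb Ee^{\pm\psi(\xi_1)}$ are finite.

The function $H:=2e^\psi+2e^{-\psi}-4$ is locally Lipschitz and vanishes at $0$. Almost everywhere it satisfies $0\le H'\le e^\psi-e^{-\psi}$. Therefore

$$2I_++2I_--4=\mathbb EH(\xi_1)=\int_0^\infty H'(v)e^{-v}\,dv\le I_+-I_- .$$

Thus $I_++3I_-\le4$, and the inequality between arithmetic and geometric means gives $I_+I_-^3\le1$. □

For nonempty lower sets $G_1,G_2,G_3$ put

$$\Delta(u;G_1,G_2,G_3):=\inf\Big\{\sum_{i=1}^s\big[u_i-\max_jv^j_i\big]_+:\ v^j\in G_j,\ j=1,2,3\Big\}.$$

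The next proof follows Talagrand's induction for control by several points [25, Section 3.1], where uncovered coordinates are counted. We measure their $\ell_1$-excess instead. The corresponding one-point inequality for the exponential law needs an additional Euclidean term, see [19].

**Lemma 2.2** *For lower sets $G_1,G_2,G_3\subseteq\mathbb R^s_+$ of positive measure,*
$$\mathbb E\,e^{\Delta(\xi;G_1,G_2,G_3)/2}\le\prod_{j=1}^3\mathbb P[\xi\in G_j]^{-1}.$$

**Proof:** We use induction on $s$, the case $s=0$ being trivial. Write $\xi=(\xi',\xi_s)$ and $G_j(w):=\{u':(u',w)\in G_j\}$. These sections are lower sets and shrink as $w$ grows. Put

$$P_j:=\mathbb P[\xi'\in G_j(0)]>0,\qquad\chi_j(w):=\mathbb P[\xi'\in G_j(w)]/P_j,\qquad\chi:=\max_j\chi_j .$$

If $w\le v$ and $\chi_1(w)>0$, then

$$\Delta((u',v);G_1,G_2,G_3)\le v-w+\Delta(u';G_1(w),G_2(0),G_3(0)).$$

The induction hypothesis gives

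$$\mathbb E\,e^{\Delta((\xi',v);G_1,G_2,G_3)/2}\le\frac{e^{(v-w)/2}}{\chi_1(w)P_1P_2P_3}.$$

The same holds with $\chi_2$ or $\chi_3$ in place of $\chi_1$. So the left side is at most $e^{\psi(v)}/(P_1P_2P_3)$, with $\psi$ as in Lemma 2.1. Integrating over $v$ and applying that lemma yields the upper bound $\prod_j(P_j\,\mathbb E\chi(\xi_s))^{-1}$. Finally, $P_j\,\mathbb E\chi(\xi_s)\ge P_j\,\mathbb E\chi_j(\xi_s)=\mathbb P[\xi\in G_j]$. □

With a lower set $A$ we associate the lower sets

$$\begin{aligned}A^{(k)}&:=\{u\in\mathbb R^s_+:\ u\le v^1\vee\dots\vee v^k\text{ for some }v^1,\dots,v^k\in A\},\\ A_t&:=\{u\in\mathbb R^s_+:\ u+\delta\in A\text{ for all }\delta\ge0\text{ with }\|\delta\|_1\le t\}.\end{aligned}$$

**Proposition 2.3** *For every lower set $A\subseteq\mathbb R_+^s$ and every $t\ge0$,*

$$\min\{1,\,e^t\,\mathbb P[\xi\notin A^{(5)}]\}\le7\,\mathbb P[\xi\notin A_t],\tag{5}$$

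$$\mathbb P[\xi\notin(A^{(5)})_t]\le3\,e^t\,\mathbb P[\xi\notin A].\tag{6}$$

**Proof:** Both statements are trivial if $t=0$ or $A=\emptyset$, so we exclude these cases. For an index set $I$, let $u^I$ agree with $u$ on $I$ and vanish elsewhere. We use $u^{<i}$, $u^{\le i}$, $u^{>i}$ accordingly. Put $\theta_i:=\mathbb P[\xi^{\{i\}}\notin A]$. Since $A$ meets each axis in an initial interval,

$$\mathbb P[(\xi+t\mathbf 1)^{\{i\}}\notin A]=\min\{1,e^t\theta_i\}.\tag{7}$$

*Proof of (5).* We may assume $\beta:=\mathbb P[\xi\notin A_t]\le1/7$. If $\xi\in A_t$, none of the independent events in (7) occurs. Hence $e^t\theta_i<1$ for all $i$, and $1-\beta\le\prod_i(1-e^t\theta_i)$. This gives

$$e^t\sum_i\theta_i\le-\ln(1-\beta).\tag{8}$$

Let $\Delta(u):=\Delta(u;A_t,A_t,A_t)$. Since $\Delta$ vanishes on $A_t$, Lemma 2.2 implies

$$e^t\,\mathbb P[\Delta(\xi)\ge2t]\le(1-\beta)^{-3}-(1-\beta).\tag{9}$$

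We claim that $u\in A^{(5)}$ whenever $\Delta(u)<2t$ and $u^{\{i\}}\in A$ for all $i$. Choose $v^1,v^2,v^3\in A_t$ such that the weights $\delta_i:=[u_i-\max_jv_i^j]_+$ sum to less than $2t$. Partition the indices into $I_1,I_2,I_3$ according to which $j$ attains the maximum. If $I\subseteq I_j$ has weight at most $t$, then $u^I\le v^j+\delta^I\in A$.

At most one $I_j$ has weight above $t$. Split it into its longest initial segment of weight at most $t$, the next index, and the remainder. The remainder has weight below $t$. We obtain a partition of all indices into at most five sets $I$ with $u^I\in A$, which proves the claim.

By the claim, (8) and (9),

$$e^t\,\mathbb P[\xi\notin A^{(5)}]\le(1-\beta)^{-3}-(1-\beta)-\ln(1-\beta).$$

The right side is convex in $\beta$, vanishes at $0$, and is below $0.89$ at $\beta=1/7$. It is therefore at most $7\beta$.

*Proof of (6).* Put $\varepsilon:=\mathbb P[\xi\notin A]$. We may assume $e^t\varepsilon\le1/3$. Let $\tilde\xi$ be an independent copy of $\xi$, and let $\eta:=\xi+\tilde\xi/2$. The components of $\eta$ are independent with $\mathbb P[\eta_i\le v]=(1-e^{-v})^2$. So $\eta$ is distributed as $\xi\vee\tilde\xi$, and $\mathbb P[\eta\notin A^{(2)}]\le2\varepsilon$.

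Consider the lower set

$$D:=\{u:\ u^{<i}\in A^{(2)}\text{ and }u^{>i}\in A^{(2)}\text{ for some }i\}\supseteq A^{(2)}.$$

We use the stopping argument of [13]. If $\eta\notin D$, there is a first $i$ with $\eta^{\le i}\notin A^{(2)}$, and for this $i$ also $\eta^{>i}\notin A^{(2)}$. For fixed $i$, the latter event has probability at most $2\varepsilon$ and is independent of $i$ being the first index. Summing over $i$ gives $\mathbb P[\eta\notin D]\le4\varepsilon^2$.

If $u\notin D_t$, then $u+\delta\notin D$ for some $\delta\ge0$ with $\|\delta\|_1\le t$. Hence

$$\mathbb P[u+\tilde\xi/2\notin D]\ge\mathbb P[\tilde\xi\ge2\delta]\ge e^{-2t}.$$

Fubini's theorem now yields $\mathbb P[\xi\notin D_t]\le4(e^t\varepsilon)^2$.

Next, let $N_i$ be the event that none of the events in (7) with index below $i$ occurs. The probability that some event in (7) occurs is at most

$$\sum_i\mathbb P[N_i]\,e^t\theta_i=e^t\sum_i\mathbb P[N_i\text{ and }\xi^{\{i\}}\notin A]\le e^t\varepsilon .$$

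Here we used that the events in the last sum are disjoint and imply $\xi\notin A$.

Suppose that $\xi\in D_t$ and that no event in (7) occurs. For every $\delta\ge0$ with $\|\delta\|_1\le t$, the point $u=\xi+\delta$ then lies in $D$ and satisfies $u^{\{i\}}\in A$ for all $i$. Hence $u\in A^{(5)}$. The left side of (6) is thus at most $e^t\varepsilon+4(e^t\varepsilon)^2\le3e^t\varepsilon$. □

**Theorem 2.4** *Assume (A1) and (A2). For all $x\in X$ and $r,t\ge0$,*

$$\min\{1,e^t\,\mathbb P[f(x,z)>5r]\}\le7\,\mathbb P[F_t(x,\xi)>r],\tag{10}$$

$$\mathbb P[F_t(x,\xi)>5r]\le3\min\{1,e^t\,\mathbb P[f(x,z)>r]\}.\tag{11}$$

*Consequently (4) holds, and the sets*
$$C_{\rm rob}(a):=\{x\in X:\ R_t(x)\le\mathrm{CVaR}_{e^{-t}}(a)\ \ \forall t\ge0\}$$
*satisfy $C(a)\subseteq C_{\rm rob}(15a)$ and $C_{\rm rob}(a)\subseteq C(35a)$ for every benchmark $a\ge0$.*

**Proof:** Let $A:=\{u:f(x,\zeta(u))\le r\}$. This is a lower set, and $A_t=\{u:F_t(x,u)\le r\}$. Since $\zeta(u\vee u')=\zeta(u)\vee\zeta(u')$, assumption (A2) gives $f(x,\zeta(u))\le5r$ on $A^{(5)}$. Thus (10) and (11) follow from (5) and (6). Integrating them over $r$ and using (1) gives (4). The inclusions follow from the CVaR characterization of dominance. □

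The expectation $R_t(x)$ may still be sensitive to rare samples. The tail bounds allow us to use a fixed empirical quantile instead. Let $X$ be finite and $\varepsilon\in(0,1)$. Draw independent copies $\xi^1,\xi^2,\dots$ of $\xi$, and for $k=0,1,\dots$ put

$$n_k:=\big\lceil800\ln\big(2|X|(k+1)(k+2)/\varepsilon\big)\big\rceil .$$

Let $r_k(x)$ be the least number exceeded by at most one tenth of the values $F_k(x,\xi^n)$, $n\le n_k$. With the sample fixed, define the random variable

$$\hat f(x):=\max_{k\le\tau}r_k(x),$$

where $\tau$ takes values in $\mathbb Z_+$ and $\mathbb P[\tau\ge k]=e^{-k}$.

**Proposition 2.5** *Assume (A1) and (A2), and let $X$ be finite. With probability at least $1-\varepsilon$, the sample is such that*
$$f(x,z)\succeq_2 14\,\hat f(x)\quad\text{and}\quad\hat f(x)\succeq_2 200\,f(x,z)\qquad\forall x\in X.$$

**Proof:** By [18], an empirical distribution function based on $n$ samples has uniform error above $1/40$ with probability at most $2e^{-n/800}$. Sum this bound over $x$ and $k$. With probability at least $1-\varepsilon$, we then have for all $x$ and $k$

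$$\mathbb P[F_k(x,\xi)>r_k(x)]\le\tfrac18,\qquad\mathbb P[F_k(x,\xi)>r]\ge\tfrac3{40}\quad\text{for }r<r_k(x).$$

By (10) and (11), $\mathbb P[f(x,z)>5r_k(x)]\le e^{-k}$, and $\mathbb P[f(x,z)>r]\ge e^{-k}/40$ whenever $0\le5r<r_k(x)$.

Now $\mathbb P[\hat f(x)>r]=e^{-k}$, where $k\le\infty$ is the least index with $r_k(x)>r$. Hence, for all $r\ge0$,

$$\mathbb P[f(x,z)>5r]\le e\,\mathbb P[\hat f(x)>r],\qquad\mathbb P[\hat f(x)>5r]\le40\,\mathbb P[f(x,z)>r].$$

Insert these bounds into (1) and note that $5e<14$. □

**Remark 2.6** (About the sample size.) For $X\subseteq\{0,1\}^m$ and fixed $\varepsilon$, the tail of probability $e^{-k}$ is handled with $O(m+\log(k+2))$ samples. Observing that tail directly takes about $e^k$ samples.

**Remark 2.7** (About general recourse.) Let $T$ and $W$ have arbitrary signs, with $c,q\ge0$ and $f=+\infty$ in case of infeasibility. Let $z=\Gamma z^\circ$, where $\Gamma$ is a nonnegative matrix and $z^\circ$ satisfies (A1), so that the demands may be dependent. Form $\zeta$ from $z^\circ$, and use $\Gamma\zeta$ in the definition of $F_t$. Adding five recourse actions gives

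$$f\big(5x,\Gamma\zeta(u^1\vee\dots\vee u^5)\big)\le\sum_{j=1}^5 f(x,\Gamma\zeta(u^j)).$$

The proof of Theorem 2.4 then yields

$$\mathrm{CVaR}_{e^{-t}}(f(5x,z))\le35R_t(x),\qquad R_t(5x)\le15\,\mathrm{CVaR}_{e^{-t}}(f(x,z)).$$

So the covering property can be dropped at the price of also scaling the first-stage decision.

## 3 Algorithm

Evaluating $F_t$ is a max-min problem. We now approximate it by linear programming. Besides (A1), assume

**(A3)** (finite covering data) The data $c,g,T,W$ are rational and nonnegative, $q$ is rational and positive, and $W$ has no zero row. The laws of $z_1,\dots,z_s$ and of $a\ge0$ are given by finite lists of rational values and probabilities.

This implies (A2). Let $d\ge3$ bound the number of nonzeros in each row of $W$. We consider two cases.

- *Continuous case:* $X\subseteq\mathbb R^m_+$ is a rational polyhedron, and neither stage has integer variables.
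- *Mixed-integer case:* $X=\mathbb Z_+^{m_1}\times\mathbb R_+^{m_2}$, and the recourse is as in (2).

Let $B$ be the least positive integer such that every atom of every $z_i$ has probability above $2^{-B}$. It is polynomial in the input length. Put $z_{il}:=\zeta_i(l\ln2)$. For $l\ge B$ this is the largest value of $z_i$.

The *levels* $\ell_i:=\min\{\lceil\xi_i/\ln2\rceil,B\}$ are independent. They take the value $l$ with probability $\pi_l:=2^{-l}$ for $1\le l<B$, and the value $B$ with probability $\pi_B:=2^{1-B}$. For $k\in\mathbb Z_+$ define

$$\bar F_k(x,\ell):=\max\Big\{f\big(x,(z_{i,\ell_i+1+j_i})_{i=1}^s\big):\ j\in\mathbb Z_+^s,\ \sum_ij_i\le k\Big\}.$$

**Lemma 3.1** *Assume (A1) and (A3). For all $x\in X$ and $k\in\mathbb Z_+$,*
$$\tfrac1{60}\,\mathbb E\bar F_k(x,\ell)\le\mathrm{CVaR}_{2^{-k}}(f(x,z))\le35\,\mathbb E\bar F_k(x,\ell).$$

**Proof:** With $t=k\ln2$ we have

$$F_t(x,\xi)\le\bar F_k(x,\ell)\le F_t(x,\xi+\mathbf 1\ln4).$$

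For the first inequality take $j_i=\lfloor\delta_i/\ln2\rfloor$, and for the second take $\delta_i=j_i\ln2$.

Let $U$ be uniform on $[0,1)^s$, and put $\xi^{(n)}_i:=-\ln((U_i+n/4)\bmod1)$ for $n=0,\dots,3$. Each $\xi^{(n)}$ is distributed as $\xi$, and their componentwise maximum is distributed as $\xi+\mathbf 1\ln4$. By (A2), $F_t(x,u\vee u')\le F_t(x,u)+F_t(x,u')$. Hence $R_t(x)\le\mathbb E\bar F_k(x,\ell)\le4R_t(x)$, and (4) completes the proof. □

Let $T^{il}$ and $W^{il}$ be the $i$-th rows of $T$ and $W$, with each coefficient of an integer variable replaced by its minimum with $z_{il}$. For nonnegative $x,y$ meeting the integer requirements,

$$(Tx+Wy)_i\ge z_{il}\quad\Longrightarrow\quad T^{il}x+W^{il}y\ge z_{il}.\tag{12}$$

Indeed, either some reduced coefficient multiplies a variable that is at least $1$, or the left side is unchanged.

Put $\gamma_{il}:=\max_hW^{il}_h/q_h$. Fix positive integers $\Lambda,M$ with

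$$(2M/3)^{\Lambda M}\ge4d,\tag{13}$$

and let $\kappa:=960(M+1)$. Our linear program minimizes $g^\top x$ over $x$ in the continuous relaxation of $X$ and over continuous variables $y_k,\lambda_k,\sigma_{kil}\ge0$. For each $k=0,\dots,sB$ it has the constraints

$$c^\top x+q^\top y_k+k\lambda_k+\sum_{i=1}^s\sum_{l=1}^B\pi_l\sigma_{kil}\le\kappa\,\mathrm{CVaR}_{2^{-k}}(a),\tag{14}$$

$$T^{il'}x+W^{il'}y_k+\Lambda\gamma_{il'}(\sigma_{kil}+j\lambda_k)\ge z_{il'}.\tag{15}$$

In (15) the indices range over $1\le i\le s$, $1\le l\le B$ and $0\le j\le k$. Throughout, $l'$ stands for $l+1+j$.

The vector $y_k$ is a recourse action common to all scenarios. Any remaining demand is served row by row, and $\lambda_k$ prices the adversary's budget. Policies of this kind, and their analysis by sampling from a dual solution, appear in [7, 10] for robust problems. The discarding step below is an alteration argument as in [1].

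**Proposition 3.2** *Assume (A1) and (A3). Every $x\in C(a)$ extends to a solution of (14) and (15).*

**Proof:** Fix $x\in C(a)$ and $k$, and put $b_{il}:=z_{il}-T^{il}x$. Constraints (15) with $b_{il'}\le0$ hold automatically, and we drop them. The remaining ones have $\gamma_{il'}>0$.

Let $\varphi^*$ be the minimum of $q^\top y_k+k\lambda_k+\sum_{i,l}\pi_l\sigma_{kil}$ subject to (15). This program is feasible and bounded. By duality there are $\phi_{ilj}\ge0$, indexed by the remaining constraints, such that

$$\varphi^*=\sum_{i,l,j}\phi_{ilj}\frac{b_{il'}}{\Lambda\gamma_{il'}},$$

$$\sum_{i,l,j}\phi_{ilj}\frac{W_h^{il'}}{\Lambda\gamma_{il'}}\le q_h\quad\forall h,\qquad\sum_{i,l,j}j\,\phi_{ilj}\le k,\qquad\sum_j\phi_{ilj}\le\pi_l\quad\forall i,l.$$

Perform the following experiment independently for each row $i$. Draw its level $\ell_i$. Given $\ell_i=l$, *select* the row with shift $j$ with probability $\phi_{ilj}/(2\pi_l)$, and in that case put

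$$J_i:=j,\qquad Z_i:=\frac{b_{il'}}{\Lambda\gamma_{il'}},\qquad Y_{ih}:=\frac{W_h^{il'}}{\Lambda\gamma_{il'}q_h}\in[0,1/\Lambda].$$

With the remaining probability the row is not selected, and these quantities are $0$. Then

$$\sum_i\mathbb EZ_i=\varphi^*/2,\qquad\sum_i\mathbb EJ_i\le k/2,\qquad\sum_i\mathbb EY_{ih}\le1/2\quad\forall h.$$

We *keep* a selected row $i$ if $\sum_{n<i}J_n\le k$ and if $\sum_{n<i}Y_{nh}\le M$ for each of the at most $d$ columns $h$ with $W_{ih}>0$.

By Markov's inequality, the first condition fails with probability at most $1/2$. For the second we use Chernoff's bound: a sum of independent $[0,1]$-valued variables with mean at most $\mu$ exceeds $r\ge\mu$ with probability at most $(e\mu/r)^r$. Take $\mu=\Lambda/2$ and $r=\Lambda M$. By (13), the second condition fails with probability at most $d\,(e/(2M))^{\Lambda M}\le1/4$. Both conditions are independent of row $i$, so

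$$\mathbb E\sum_{i\text{ kept}}Z_i\ge\varphi^*/8.\tag{16}$$

For each $h$, the condition on the last kept row with $Y_{ih}>0$ shows that $\sum_{i\text{ kept}}Y_{ih}\le M+1$. Moreover, the kept rows split into two groups, each with total shift at most $k$. One group is the last kept row, and the other consists of all earlier ones.

Let $I$ be one of these groups. The shifts $J_i$ on $I$ and $0$ elsewhere are admissible in the definition of $\bar F_k(x,\ell)$. Let $y$ be an optimal recourse action for the resulting demands. By (12),

$$\sum_{i\in I}Z_i\le\sum_hq_hy_h\sum_{i\in I}Y_{ih}\le(M+1)\big(\bar F_k(x,\ell)-c^\top x\big).$$

Together with (16) this gives $\varphi^*\le16(M+1)(\mathbb E\bar F_k(x,\ell)-c^\top x)$. Since $c^\top x\ge0$ and $x\in C(a)$, Lemma 3.1 yields

$$c^\top x+\varphi^*\le16(M+1)\,\mathbb E\bar F_k(x,\ell)\le\kappa\,\mathrm{CVaR}_{2^{-k}}(a).$$

This is (14). □

To restore integrality we use the following known result, see [15]. Given rational $A\in[0,1]^{s\times n}$ and $w,v\ge0$ with $Av\ge\mathbf 1$, one can compute in deterministic polynomial time an integer vector $\hat v\ge0$ with $A\hat v\ge\mathbf 1$ and $w^\top\hat v\le O(\log2s)\,w^\top v$.

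**Lemma 3.3** *Assume (A3). There is $\rho=O(\log2s)$ with the following property. Given rational $x,w\in\mathbb R^m_+$, one can compute in polynomial time $\hat x\ge0$ that meets the integer requirements, vanishes where $x$ does, and satisfies $w^\top\hat x\le\rho\,w^\top x$ and*
$$(T\hat x)_i\ge z_{il}\qquad\text{whenever}\qquad T^{il}x\ge z_{il}/3 .$$
*The same holds for second-stage vectors, with $W$ in place of $T$.*

**Proof:** Delete the columns where $x$ vanishes. For each $i$ it suffices to treat the largest positive $z_{il}$ that satisfies the hypothesis, if there is one. Multiply the continuous components of $x$ by $6$. This covers every row in which they contribute at least $z_{il}/6$ to $T^{il}x$. In each remaining row, six times the integer components of $x$ contribute at least $z_{il}$, with coefficients in $[0,z_{il}]$. Divide the row by $z_{il}$ and apply the result just quoted. □

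**Algorithm 3.4**

STEP 1 (PARAMETERS): In the continuous case, let $\Lambda:=1$ and take the least $M$ satisfying (13). In the mixed-integer case, let $M:=3$ and take the least $\Lambda$ satisfying (13).

STEP 2 (RELAXATION): Minimize $g^\top x$ subject to (14) and (15). If this is infeasible, report that $C(a)=\emptyset$ and stop. Otherwise let $x^*$ be the $x$-part of an optimal solution.

STEP 3 (ROUNDING): In the continuous case, return $\hat x:=x^*$. In the mixed-integer case, return the vector $\hat x$ from Lemma 3.3 for $x^*$ and $w:=c/(c^\top x^*)+g/(g^\top x^*)$. Terms with zero denominator are omitted.

**Theorem 3.5** *Assume (A1) and (A3). Algorithm 3.4 is deterministic and runs in time polynomial in the input length. It either reports correctly that $C(a)=\emptyset$, or it returns $\hat x\in X$ with*
$$f(\hat x,z)\succeq_2\alpha\,a\qquad\text{and}\qquad g^\top\hat x\le\alpha'\,g^\top x\quad\forall x\in C(a).$$
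*In the continuous case, $\alpha=O(\log d/\log\log d)$ and $\alpha'=1$. In the mixed-integer case, $\alpha=O(\log2sd)$ and $\alpha'=O(\log2s)$.*

**Proof:** The linear program has polynomial encoding length, and its objective is nonnegative. By Proposition 3.2 it is a relaxation of (3). This proves the running time and the correctness of Step 2. It also shows that $g^\top x^*\le g^\top x$ on $C(a)$.

Fix $k\le sB$, levels $\ell$, and shifts $j$ with $\sum_ij_i\le k$. Put $l_i':=\ell_i+1+j_i$ and $e_i:=\sigma_{ki\ell_i}+j_i\lambda_k$, using the optimal solution from Step 2. We construct a recourse action for the demands $z_{il'_i}$.

In the continuous case, start from $y_k$. For each $i$, spend the amount $e_i$ on a column attaining $\gamma_{il_i'}$. By (15) all demands are met. Hence

$$\bar F_k(\hat x,\ell)\le c^\top x^*+q^\top y_k+k\lambda_k+\sum_i\sigma_{ki\ell_i}.\tag{17}$$

In the mixed-integer case, Lemma 3.3 gives $c^\top\hat x\le2\rho\,c^\top x^*$ and $g^\top\hat x\le2\rho\,g^\top x^*$. If a denominator in Step 3 is zero, the corresponding inequality holds because $\hat x$ vanishes where $x^*$ does. Apply the lemma also to $y_k$ with $w=q$, and call the result $\hat y_k$.

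In each row with positive demand, one of the three terms on the left of (15) is at least $z_{il'_i}/3$. If it is the first or the second, then $\hat x$ or $\hat y_k$ covers the row. Otherwise take a column $h$ attaining $\gamma_{il'_i}$ and buy $z_{il'_i}/W_h^{il'_i}$ units of it, rounded up if the variable is integer. For an integer variable this quotient is at least $1$, so rounding at most doubles it. The cost is at most $2z_{il'_i}/\gamma_{il'_i}\le6\Lambda e_i$.

Thus (17) holds in both cases once its right side is multiplied by a factor $\alpha_0$. Here $\alpha_0=1$ in the continuous case and $\alpha_0=\max\{2\rho,6\Lambda\}$ in the mixed-integer case. Taking expectations and using (14) and Lemma 3.1, we obtain

$$\mathrm{CVaR}_{2^{-k}}(f(\hat x,z))\le35\,\mathbb E\bar F_k(\hat x,\ell)\le35\,\alpha_0\kappa\,\mathrm{CVaR}_{2^{-k}}(a).$$

This extends to $k>sB$, because then $\bar F_k=\bar F_{sB}$, while the right side is nondecreasing in $k$.

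For $p\in(0,1]$ choose $k$ with $2^{-k}\le p<2^{1-k}$. By (1),

$$\mathrm{CVaR}_p(f(\hat x,z))\le\mathrm{CVaR}_{2^{-k}}(f(\hat x,z)),\qquad\mathrm{CVaR}_{2^{-k}}(a)\le2\,\mathrm{CVaR}_p(a).$$

So dominance holds with $\alpha=70\alpha_0\kappa$. Finally, Step 1 gives $M=O(\log d/\log\log d)$ in the continuous case and $\Lambda=O(\log d)$ in the mixed-integer case. □

**Remark 3.6** (About sparse rows.) Suppose the rows of $T$ also have at most $d$ nonzeros. Then Lemma 3.3 holds with $\rho=3(d+1)$: multiply by $\rho$ and round the integer components down, which loses at most $d\,z_{il}$ in a row. For bounded $d$, as in two-stage vertex cover, both factors in Theorem 3.5 become constants.

**Remark 3.7** (About robust covering.) Let each $z_i$ be $1$ with probability $\varepsilon$ and $0$ otherwise, and let $p=\varepsilon^{k+1/2}$. As $\varepsilon\to0$, $\mathrm{CVaR}_p(f(x,z))$ tends to the worst cost caused by at most $k$ demands. This is the robust model of [8]. Theorem 3.5 attains the orders of approximation known for that model from [7, 10], for arbitrary finite marginals and all risk levels simultaneously.

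## 4 Lower Bounds

We first show that ordinary scenarios cannot replace the construction of Section 2, however they are chosen and weighted. Consider simple integer recourse with $T=W=I$, $c=0$, $q=\mathbf 1$ and $X=\{0,1\}^s$, so that

$$f(x,z)=\sum_{i=1}^s\big\lceil[z_i-x_i]_+\big\rceil.\tag{18}$$

**Proposition 4.1** *Let $\alpha,j$ be positive integers and $s=72\alpha^3j$. Let the $z_i$ be independent, equal to $1$ with probability $\varepsilon=(36\alpha^2)^{-2}$ and to $0$ otherwise. Suppose a random vector $\tilde z$ with $L$ realizations satisfies, for $f$ from (18),*
$$f(x,z)\succeq_2\alpha f(x,\tilde z)\quad\text{and}\quad f(x,\tilde z)\succeq_2\alpha f(x,z)\qquad\forall x\in X.$$
*Then $L\ge2^{s/(72\alpha^3)}$.*

**Proof:** The second relation at $x=\mathbf 1$ gives $\tilde z\le\mathbf 1$. Let $S$ and $\tilde S$ be the index sets of the positive components of $z$ and $\tilde z$. If $I$ is the set of zeros of $x$, the two costs are $|S\cap I|$ and $|\tilde S\cap I|$.

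Put $k:=2\alpha j$, so that $k/s=\sqrt\varepsilon$. For $|I|=k$, the first relation with $h=[\,\cdot-k/2]_+$ yields

$$\varepsilon^kk/2\le\mathbb E\big[\alpha|\tilde S\cap I|-k/2\big]_+\le\alpha k\,\mathbb P[|\tilde S\cap I|>j].$$

The second relation at $x=0$ yields

$$\mathbb P[|\tilde S|>3\alpha k]\le\alpha\,\mathbb E[|S|-3k]_+\le\alpha\binom s{3k}\varepsilon^{3k}\le\alpha\,\varepsilon^{3k/2}<\frac{\varepsilon^k}{2\alpha}.$$

Here we used $[n-3k]_+\le\binom n{3k}$ and $\binom s{3k}\le(s/k)^{3k}$. Hence every $k$-set $I$ shares more than $j$ elements with some realization of $\tilde S$ of size at most $3\alpha k$.

For a fixed set of that size and a uniformly random $k$-set $I$, this happens with probability at most

$$\binom{3\alpha k}j\Big(\frac ks\Big)^j\le\Big(\frac{6e\alpha^2}{36\alpha^2}\Big)^j\le2^{-j}.$$

So at least $2^j$ realizations are needed. □

**Remark 4.2** (About fixed uncertainty sets.) The random centre in $F_t$ is needed as well. In (18), let the independent demands be $1$ with probability $1/s$ and $0$ otherwise, and let $p=s^{-1/2}$. Suppose that, for some nonempty $\mathcal U\subseteq\mathbb R^s_+$, the quantity $\mathbb Ef(x,z)+\sup_{u\in\mathcal U}f(x,u)$ is within a fixed factor of $\mathrm{CVaR}_p(f(x,z))$ for all $x$. If $x$ has exactly one zero, this CVaR is $s^{-1/2}$. For large $s$ this forces $\mathcal U=\{0\}$. At $x=0$ the quantity then equals $1$. But the CVaR tends to infinity, since $f(0,z)$ converges in law to a Poisson variable and $p\to0$.

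Finally, the dependence of $\alpha$ on $s$ in the mixed-integer case has the right order.

**Proposition 4.3** *Let $\varepsilon>0$. Unless P = NP, no polynomial-time algorithm achieves the guarantee of Theorem 3.5 in the mixed-integer case with $\alpha\le(1-\varepsilon)\ln s$ for all large $s$, even for $g=0$ and $W=I$.*

**Proof:** Approximating set cover on $s$ elements within $(1-\varepsilon)\ln s$ is NP-hard [6]. Let $T$ be the incidence matrix of an instance with optimal value $r^*$. Take all variables integer, and let $c$, $q$ and $z$ consist of ones. Run the algorithm with the constant benchmarks $a=1,\dots,s$. For $a=r^*$ it must return $\hat x$ with $f(\hat x,\mathbf 1)\le\alpha r^*$. Adding one set for each element not covered by $\hat x$ gives a cover of size at most $\alpha r^*$. □
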